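# The Price of Proposal-Agnosticism in Distribution Matching Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary algorithm is proposal-agnostic if what it samples depends on its target and not on the preferences of the model proposing mutations. Distribution Matching Evolution (DME) pursues this goal using only the probabilities that the model reports for its own samples. We determine how much of a model's bias these probabilities can remove. For a reversible model on $n$ states with stationary distribution $\rho$, and a target $\pi$, sampling from $\rho^{1-m}\pi^m$ costs about $n^m$ generations in the worst case. Precisely, over rapidly mixing models for which $\rho/\pi$ varies by at most a factor $\kappa$, the minimax total variation error for sampling $\pi$ with $n^\eta$ generations converges to $\tanh(\frac{1-\eta}{4}\log\kappa)$. A new algorithm, Thinned Evolution, attains this limit. The lower bound covers all adaptive algorithms, even on models where Metropolis–Hastings needs only a bounded number of steps. DME itself removes none of the bias in the worst case. For small Gaussian mutations we find its stationary distribution at every batch size.

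## 1 Introduction

A generative model that repeatedly mutates its own outputs drifts towards the outputs it prefers. Can selection undo this drift? If so, one could choose what a search samples by choosing a target, whichever model happens to be available.

Gideoni and Gal (2026) propose DME for this purpose. DME draws a batch of offspring $y$ from a parent $x$ and keeps one with probability proportional to $\pi(y)/p(y|x)$. They show that, for a fixed model satisfying moment conditions, the selected offspring approaches the target as the batch grows. They accordingly describe DME as approximately proposal-agnostic.

DME uses less information than Markov chain Monte Carlo (MCMC) usually does. Metropolis–Hastings needs the *reverse* probability $p(x|y)$ that the offspring would regenerate its parent. DME needs only the *forward* probability $p(y|x)$. This difference matters when a closed model returns log-probabilities for its own generations but cannot score supplied text. We therefore ask: **how proposal-agnostic can any algorithm be if it sees only forward probabilities?**

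The answer is an exact trade-off. For a rapidly mixing reversible model with $n$ possible outputs, $T$ generations can remove a fraction $\log T/\log n$ of the model's log-bias, and in the worst case no more. We first compute how much DME removes. We then construct an algorithm attaining the optimal fraction and prove that no algorithm does better. Finally, we show that both forward probabilities and reversibility are needed for this gain. All proofs are in Appendix A.

## 2 Preliminaries

This section defines partial removal of a model's bias, specifies what an algorithm may observe, and recalls what reverse probabilities make possible.

### 2.1 Partial Debiasing

A *model* is an irreducible Markov kernel $p_{xy}=p(y|x)$ on a finite set. Its stationary distribution $\rho$ describes what it produces without selection. The model is *reversible* if $\rho_xp_{xy}=\rho_yp_{yx}$. Examples include symmetric mutations, and masking part of a sample and refilling it from the conditional distribution under $\rho$.

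The *target* is $\pi_x\propto R(x)^\beta$ for a positive reward $R$. The model's *bias* is $\max_x(\rho_x/\pi_x)\big/\min_x(\rho_x/\pi_x)$. For $0\le m\le1$, define

$$\mu_m(x)\propto\rho_x^{1-m}\pi_x^m .$$

Sampling from $\mu_m$ removes a fraction $m$ of the log-bias, so $m=1$ is full proposal-agnosticism.

Bias controls total variation through a standard inequality. If the ratio of two distributions varies by at most a factor $\kappa$, then so do the odds they give any event. Maximizing over those odds gives

$$\|\nu-\nu'\|_{\rm TV}\le\tanh\left(\tfrac14\log\kappa\right).\tag{1}$$

### 2.2 Forward Queries

A *forward query* at $x$ returns a fresh sample $y\sim p(\cdot|x)$ and the exact value $p_{xy}$. We say that $y$, and the pair $(x,y)$, have been *drawn*.

An algorithm starts from a state $x_0$. It may evaluate rewards and adaptively query any state it has seen, with unlimited memory and computation. It outputs $x_0$ or a drawn state. This expresses that the model is the only source of candidates, and it permits populations, islands, archives and restarts.

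### 2.3 Reverse Probabilities

Define the Hastings ratio

$$H_{xy}=\frac{\pi_yp_{yx}}{\pi_xp_{xy}} .$$

For a reversible model, accepting $y$ with probability $\min(1,H_{xy}^m)$ is Metropolis–Hastings for $\mu_m$. Testing the two factors separately gives the *two-stage chain*, whose acceptance probability is

$$\min(1,\pi_y/\pi_x)^m\,\min(1,p_{yx}/p_{xy})^m.\tag{2}$$

It is also reversible for $\mu_m$, and it equals Metropolis–Hastings when the target is uniform or the model is symmetric. Both chains require $p_{yx}$.

## 3 DME as Partial Debiasing

To build intuition, we examine DME in two settings. In the first it removes a computable fraction of the bias, and in the second it removes none.

### 3.1 Small Gaussian Mutations

For this subsection only, the states lie in $\mathbb R^d$. Let $\rho,\pi$ be smooth, positive and $\mathbb Z^d$-periodic, and let

$$p(\cdot|x)=\mathcal N\left(x+\tfrac{\varepsilon^2}{2}\nabla\log\rho(x),\ \varepsilon^2I\right).$$

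This model makes small edits and drifts towards $\rho$. We view the DME chain modulo $\mathbb Z^d$.

**Theorem 1 (Stationary distribution of DME).** *Fix the batch size $N$. As $\varepsilon\to0$, the stationary distribution of DME converges weakly to the density proportional to*

$$\rho^{1-\lambda}\pi^{2\lambda},\qquad\text{where}\qquad\frac1{1-\lambda}=\frac1d\,\mathbb E\,\frac{\sum_{i=1}^N|\xi_i|^2e^{|\xi_i|^2/2}}{\sum_{i=1}^Ne^{|\xi_i|^2/2}}$$

*and the $\xi_i$ are independent standard Gaussians in $\mathbb R^d$. Moreover, $0\le\lambda\le2\sqrt{(\log N)/d}$, and $\lambda\to1$ as $N\to\infty$.*

Removing a constant fraction of the bias thus takes a batch exponential in $d$. The target's exponent also grows twice as fast as the model's falls, so large batches approach $\pi^2$. This is consistent with the expansion of Gideoni and Gal, which fixes the proposal and assumes a finite $\chi^2$ divergence.

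### 3.2 Equally Likely Offspring

DME compares probabilities only between siblings. If all offspring of a parent are equally likely and equally rewarded, it performs no selection, however biased the model is.

**Proposition 2 (Worst case for DME).** *Fix $\kappa>1$. There are reversible models on $n$ states, with uniform target, bias at most $\kappa$ and bounded mixing time, such that the following holds. For every batch size and every positive number of steps, the distribution of DME's current state is at distance at least $\tanh(\frac14\log\kappa)-o(1)$ from $\pi$.*

By (1), running the model without selection already guarantees this error.

## 4 Thinned Evolution

We now construct an algorithm that removes a prescribed fraction $m$ of the bias. It combines two kinds of move.

The first comes from raising detailed balance to a power:

$$\rho_x^{1-m}p_{xy}^{1-m}=\rho_y^{1-m}p_{yx}^{1-m}.$$

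Accepting an offspring with probability $(\delta/p_{xy})^m$ therefore balances $\rho^{1-m}$ without using $p_{yx}$. The constant $\delta$ must be shared by all parents, unlike DME's normalization within a batch. It must also be small enough that offspring with $p_{xy}<\delta$ are rarely drawn, which makes this move slow on likely transitions.

The second move handles transitions that are likely in both directions. It samples from the offspring in the hope that the parent reappears, which reveals the reverse probability.

> **Algorithm 1: Thinned Evolution**
>
> **Input:** a start $x_0$, a fraction $m\in(0,1]$, positive integers $N,t$, and a function $b(u)$ equal to $\min(1,u)$ or $\max(1,u)$.
>
> Set $x\leftarrow x_0$, $\delta=N^{-1-1/m}$ and $\varphi(u)=1-(1-u)^N$. In each of $8Nt$ rounds, do one of the following.
>
> 1. *Blind move*, with probability $1/4$. Draw $y\sim p(\cdot|x)$. Move to $y$ with probability $\min\{1,(\delta\,b(\pi_y/\pi_x)/p_{xy})^m\}$.
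> 2. *Checked move*, with probability $1/(4N)$. Draw $y\sim p(\cdot|x)$, then draw $N$ offspring of $y$. If $x$ is among them, move to $y$ with probability $\min\{1,H_{xy}^m\}\cdot\min\{1,\varphi(p_{xy})/\varphi(p_{yx})\}$.
> 3. Otherwise, stay at $x$.
>
> **Return** $x$.

The first guarantee places no bound on the bias or on the total number of states.

**Theorem 3 (Cost of Thinned Evolution).** *Let $p$ be reversible, with at most $n$ possible offspring per parent. Let $\gamma$ be the spectral gap of the two-stage chain (2), and let $0<\epsilon<1$. Take*

$$t\ge\frac1\gamma\log\frac1{\epsilon\,\mu_m(x_0)},\qquad N=\left\lceil(4nt/\epsilon)^m\right\rceil,\qquad b(u)=\min(1,u).$$

*Then the output of Algorithm 1 is within $\epsilon$ of $\mu_m$ in total variation. The expected number of queries is at most $12\,t\,(4nt/\epsilon)^m$.*

The exponent has a simple explanation. With about $N$ queries, transitions of probability far below $1/(nN)$ are not seen, while those above $1/N$ can be found by repeated sampling. Blind moves need only cover the window in between. Its endpoints differ by a factor $n$, so thinning across it costs $n^m$.

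## 5 The Price of Proposal-Agnosticism

We next show that this exponent cannot be improved, and then that both ingredients of the algorithm are necessary.

### 5.1 The Minimax Error

Let $\mathcal C(n,\kappa)$ consist of all triples $(p,\pi,x_0)$ on at most $n$ states such that $p$ is reversible, has bias at most $\kappa$, and has mixing time at most $\log n$. Define

$$\mathcal E_m(n,\kappa,T)=\inf_{\text{algorithms}}\ \sup_{\mathcal C(n,\kappa)}\ \big\|\mathrm{Law}(\text{output})-\mu_m\big\|_{\rm TV},$$

where the infimum is over algorithms making at most $T$ forward queries.

**Theorem 4 (Exact minimax error).** *For all $\kappa>1$, $0<m\le1$ and $0<\eta<1$,*

$$\lim_{n\to\infty}\mathcal E_m(n,\kappa,n^\eta)=\tanh\left(\frac{\max(m-\eta,0)}{4}\log\kappa\right).$$

*Thinned Evolution attains the upper bound. The lower bound holds even for uniform targets and models whose mixing time is bounded in terms of $\eta$ alone.*

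For any $\eta<m$, a large constant $\kappa$ makes this error arbitrarily close to one. On the same hard models, Theorem 3 applies with $t=O(\log n)$ and uses $O(n^m\log^2n)$ queries. Its exponent is therefore optimal at every fixed accuracy. Given reverse probabilities, a short run of the model followed by Metropolis–Hastings reaches any fixed accuracy on these models in a number of steps independent of $n$.

The hard models have $p_{xy}\propto a_yg_{xy}$, where $a_y$ is the model's hidden preference for $y$ and $g_{xy}$ is symmetric power-law noise. A small forward probability can then mean either a disfavored offspring or a small value of the noise. The power law spreads this ambiguity over the whole window from Section 4. We show that it survives adaptive queries, including budgets above $\sqrt n$, where states are drawn repeatedly.

### 5.2 Dropping Probabilities or Reversibility

**Theorem 5 (Both ingredients are needed).** *Modify the setting of Theorem 4 in either of the following ways:*

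1. *queries return samples without their probabilities; or*
2. *models are not required to be reversible.*

*Then the minimax error converges to $\tanh(\frac m4\log\kappa)$ for every $0<\eta<1$. Running the model without selection attains this limit.*

The table summarizes the results for sampling $\pi$ over $\mathcal C(n,\kappa)$ with $n^\eta$ queries.

| Access and algorithm | Limiting worst-case error |
|---|---|
| Samples only, best algorithm | $\tanh(\frac14\log\kappa)$ |
| Forward probabilities, DME with any batch size | at least $\tanh(\frac14\log\kappa)$ |
| Forward probabilities, best algorithm | $\tanh(\frac{1-\eta}4\log\kappa)$ |
| Forward and reverse probabilities, Metropolis–Hastings | $0$ |

## 6 Related Work

The closest work is Gideoni and Gal (2026), who introduce DME and compute the order $1/N$ correction to one of its transitions. Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023) give sharp sample sizes for importance and rejection sampling from a fixed proposal. Those lower bounds do not constrain algorithms that change parents, as the speed of Metropolis–Hastings on our hard models shows. Pozza and Zanella (2024) bound the gains of multiproposal MCMC relative to Metropolis–Hastings, with no restriction on evaluating densities.

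Our query model is close to that of Bressan, Peserico and Pretto (2018), who estimate stationary probabilities of reversible chains. They can read the transition probability between any two visited states, whereas we can read only that of a transition actually drawn. Chierichetti and Haddadan (2018) prove that sampling a uniform vertex with a neighborhood oracle can require a number of queries of order mixing time times average degree. Their construction hides vertices of very low stationary probability. In ours all stationary probabilities are comparable, and supplying reverse probabilities removes the difficulty. For independent samples, Onak and Sun (2018) study samples that reveal their probabilities, and Canonne, Gouleakis and Rubinfeld (2018) study correcting a biased sampler.

Thinned Evolution builds on several known ideas. At $m=1$, the uncapped blind move is a classical acceptance rule, namely a symmetric function divided by $\pi_xp_{xy}$ (Hastings, 1970; Liu, 2001). The maximum-degree walk is an instance of it. Rule (2) is delayed acceptance (Banterle et al., 2019). Replacing an unavailable probability by auxiliary sampling is the idea behind Bernoulli factory MCMC (Vats et al., 2022; Kakkad and Vats, 2024). Our algorithmic contribution is the combination of fractional thinning with checked moves, which gives the optimal exponent.

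Zanella (2020) introduced the balancing functions we denote by $b$. He also observed that weighting local proposals by $\pi$ leads to $\pi^2$; see also Gagnon, Maire and Zanella (2023). Theorem 1 gives the law at every finite batch size for DME's weights, including the model's remaining influence. The noise in our lower bound acts on log-probabilities much as the Laplace mechanism does in differential privacy (Dwork et al., 2006).

## 7 Discussion

If a model can produce $e^{hL}$ outputs of length $L$, the fraction of its log-bias that $T$ forward queries can be guaranteed to remove is about $(\log T)/(hL)$. For long outputs this is small, so the ability to score a parent given its offspring can be worth exponentially many generations. Gideoni and Gal also raise the possibility of adapting DME to models that return no probabilities. Theorem 5 shows that such an adaptation cannot have a nontrivial worst-case guarantee at these budgets without further assumptions.

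These results have limits. They concern the distribution sampled, and do not contradict DME's reported success at finding high rewards. The lower bounds are worst-case and treat outputs as opaque, so methods using token-level probabilities or the structure of programs may do better. A prompted language model need not be reversible, in which case Thinned Evolution has no guarantee. Finally, we have not determined the optimal dependence on $t$ and $\epsilon$ in Theorem 3.

## Appendix A: Proofs

We use Chernoff bounds and three standard facts. The first two follow from Levin and Peres (2017, Chapters 4, 12 and 13), and the third is Theorem 1.6 of Tropp (2012). "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

**(F1)** Let $K,M$ be reversible for $\mu$, and let $M$ have spectral gap $\gamma$. Suppose $K_{xx}\ge1/2$ and $K_{xy}\ge cM_{xy}$ for $x\ne y$. If $\nu\le w\mu$, then $\|\nu K^s-\mu\|_{\rm TV}\le\frac12\sqrt w\,e^{-c\gamma s}$.

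**(F2)** After $j\,t_{\rm mix}$ steps, a chain is within $2^{-j}$ of stationarity. Suppose it is reversible and $\lambda_*$ is the largest modulus of its nontrivial eigenvalues. Then $(1-\lambda_*)^{-1}\le1+t_{\rm mix}/\log2$, and its distance after $s$ steps from $x$ is at most $\lambda_*^s/(2\sqrt{\rho_x})$.

**(F3)** Let $Z_i$ be independent centered $n\times n$ matrices with $\|Z_i\|\le L$. Suppose that $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\sigma^2$. Then

$$\Pr\left(\Big\|\sum Z_i\Big\|\ge s\right)\le2n\exp\left(-\frac{s^2/2}{\sigma^2+Ls/3}\right).$$

### A.1 Proof of Theorem 1

Write the offspring as $y_i=x+\varepsilon\xi_i+\frac{\varepsilon^2}2\nabla\log\rho(x)$, and set

$$s_i=\frac{e^{|\xi_i|^2/2}}{\sum_je^{|\xi_j|^2/2}},\qquad\bar\xi=\sum_is_i\xi_i .$$

DME's weights are proportional to $s_i\,\pi(y_i)/\pi(x)$. The softmax has bounded second derivatives, so offspring $i$ is selected with probability

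$$s_i+\varepsilon s_i(\xi_i-\bar\xi)\cdot\nabla\log\pi(x)+O\big(\varepsilon^2(1+\max_j|\xi_j|^2)\big).$$

The $s_i$ depend only on the norms of the $\xi_j$, whose directions are independent and uniform. Hence $\mathbb E\bar\xi=0$, $\mathbb E\sum s_i\xi_i\xi_i^\top=AI$ and $\mathbb E\sum s_i\xi_i(\xi_i-\bar\xi)^\top=BI$, where

$$A=\frac1d\,\mathbb E\sum_is_i|\xi_i|^2,\qquad B=\frac1d\,\mathbb E\sum_is_i(1-s_i)|\xi_i|^2 .$$

Let $x'$ be the selected offspring. For smooth periodic $u$, Taylor expansion gives, uniformly in $x$,

$$\frac{\mathbb E[u(x')|x]-u(x)}{\varepsilon^2}\to\mathcal Lu:=\frac A2\Delta u+\left(\tfrac12\nabla\log\rho+B\nabla\log\pi\right)\cdot\nabla u=\frac A{2\nu}\nabla\cdot(\nu\nabla u),$$

where $\nu\propto\rho^{1/A}\pi^{2B/A}$. For every smooth $f$ on the torus, the elliptic equation $\mathcal Lu=f-\nu(f)$ has a smooth solution. Integrating the last display against DME's stationary distribution $\nu_\varepsilon$ gives $\nu_\varepsilon(f)\to\nu(f)$.

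Since $\nabla_{\xi_i}s_i=s_i(1-s_i)\xi_i$, Gaussian integration by parts yields

$$\mathbb E\,s_i|\xi_i|^2=d\,\mathbb Es_i+\mathbb E\,s_i(1-s_i)|\xi_i|^2.$$

Summing over $i$ gives $A=1+B$. Thus $\lambda=1-1/A=B/A\ge0$ and $\nu\propto\rho^{1-\lambda}\pi^{2\lambda}$.

By Jensen's inequality, $e^{\lambda dA/2}\le\mathbb E\sum s_ie^{\lambda|\xi_i|^2/2}\le N(1-\lambda)^{-d/2}$. Therefore

$$\frac{2\log N}d\ge\frac\lambda{1-\lambda}+\log(1-\lambda)\ge\frac{\lambda^2}2 .$$

Finally, $\mathbb Ee^{|\xi_1|^2/2}=\infty$. By the law of large numbers, the total of the $s_i$ with $\xi_i$ in any fixed ball tends to zero almost surely as $N\to\infty$. So $A\to\infty$ and $\lambda\to1$. ∎

### A.2 Proof of Theorem 3

Write $p_*=\min(p_{xy},p_{yx})$, and let $M$ be the Metropolis–Hastings kernel for $\mu_m$. Transition formulas below concern $x\ne y$ with $p_{xy}>0$.

A checked move finds the parent with probability $\varphi(p_{yx})$. Its transition probability is therefore $\varphi(p_*)M_{xy}$, which is reversible for $\mu_m$. This is at least $M_{xy}/2$ when $p_*\ge1/N$.

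Without its cap at one, a blind move would have transition probability

$$Q_{xy}=\delta^mp_{xy}^{1-m}\,b(\pi_y/\pi_x)^m .$$

For either choice of $b$, the quantity

$$\mu_m(x)Q_{xy}\propto(\rho_xp_{xy})^{1-m}\big(\pi_x\,b(\pi_y/\pi_x)\big)^m\tag{3}$$

is symmetric in $x$ and $y$.

Now take $b(u)=\min(1,u)$. Hölder's inequality gives $\sum_{y\ne x}Q_{xy}\le(n\delta)^m\le1$, so $Q$ extends to a reversible Markov kernel. Let $K$ be one round of the algorithm with $Q$ in place of the blind move. Then $K$ is reversible and $K_{xx}\ge1/2$.

Let $M'$ be the two-stage kernel. We have $M'_{xy}\le M_{xy}$ and $Q_{xy}=(\delta/p_*)^mM'_{xy}$. When $p_*<1/N$, this gives $Q_{xy}\ge(\delta N)^mM'_{xy}=M'_{xy}/N$. Checked moves cover the remaining pairs, so $K_{xy}\ge M'_{xy}/(8N)$ for every pair. By (F1), after $8Nt$ rounds the chain $K$ is within $\frac12\mu_m(x_0)^{-1/2}e^{-\gamma t}\le\epsilon/2$ of $\mu_m$.

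The cap is active only if $p_{xy}<\delta$, in which case $Q_{xy}\le\delta$. Each row of the actual blind kernel is thus within $n\delta$ of the corresponding row of $Q$. The algorithm can be coupled to $K$ with failure probability at most

$$8Nt\cdot\tfrac14n\delta=2ntN^{-1/m}\le\epsilon/2 .$$

A round uses $\frac14+\frac{N+1}{4N}\le\frac34$ queries in expectation. The total is at most $6Nt\le12t(4nt/\epsilon)^m$. ∎

### A.3 Proof of Theorem 4: Upper Bound

Fix $0<m'<\min(m,\eta)$, and set $\mu=\mu_{m'}$, $t=\lceil\log n\rceil^2$ and $N=\lceil(nt^2)^{m'}\rceil$. Follow the model for $t$ steps, then run Algorithm 1 with fraction $m'$ and $b(u)=\max(1,u)$. By (F2), at a cost of $o(1)$ in total variation we may assume that Algorithm 1 starts from $\rho$.

A blind move accepts with probability $\min\{1,(\delta/h_{xy})^{m'}\}$, where $h_{xy}=\min(p_{xy},p_{yx}/H_{xy})$. Reversibility and the bias bound give $1/\kappa\le H_{xy}\le\kappa$, so

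$$p_*/\kappa\le h_{xy}\le\kappa p_* .$$

Call a pair *tiny* if $p_*<\kappa\delta$. Define $K$ as one round of the algorithm, except that blind moves use Metropolis–Hastings acceptance on tiny pairs. On all other pairs the cap is inactive in both directions. By (3), $K$ is reversible for $\mu$.

When $\kappa\delta\le p_*<1/N$, the blind acceptance probability is at least $(\delta N/\kappa)^{m'}\ge1/(\kappa N)$. Together with checked moves, this gives $K_{xy}\ge M_{xy}/(8\kappa N)$ for all pairs, where $M$ is Metropolis–Hastings for $\mu$.

Put $\psi=\mu/\rho$. We have $\mu_xM_{xy}\ge(\min\psi)\rho_xp_{xy}$ and $\mathrm{Var}_\mu\le(\max\psi)\mathrm{Var}_\rho$. So the gap of $M$ is at least $1/\kappa$ times that of $p$, which is at least $1/(3\log n)$ by (F2). Since $\rho\le\kappa\mu$, (F1) gives

$$\|\rho K^{8Nt}-\mu\|_{\rm TV}\le\tfrac12\sqrt\kappa\,\exp\left(-\frac t{3\kappa^2\log n}\right)=o(1).$$

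At all times $\rho K^s\le\kappa\mu\le\kappa^2\rho$. By reversibility, the sum of $\rho_xp_{xy}$ over tiny pairs is at most $2n\kappa\delta$. The algorithm and $K$ can be coupled until a blind move proposes a tiny pair. This happens with probability at most

$$2Nt\cdot2\kappa^3n\delta\le4\kappa^3/t=o(1).$$

The expected number of queries is at most $t+6Nt=o(n^\eta)$. By Markov's inequality, stopping at $n^\eta$ queries changes the output with probability $o(1)$. The output is therefore within $o(1)$ of $\mu_{m'}$, uniformly over the class. By (1), $\|\mu_{m'}-\mu_m\|_{\rm TV}\le\tanh(\frac{m-m'}4\log\kappa)$. Let $m'\uparrow\min(m,\eta)$. ∎

### A.4 Hidden Preferences

The remaining proofs share a construction. Fix $1<\kappa_0<\kappa$ and $0\le\theta<m$, and define $r$ and $\alpha\in(0,1)$ by

$$r=\kappa_0^{(m-\theta)/2}=\frac{1-\alpha}\alpha\,\kappa_0^{1-\theta}.\tag{4}$$

Take $n$ states, a uniform target and a fixed start $x_0$. Give the states independent hidden labels $a_x$, equal to $1$ with probability $\alpha$ and to $\kappa_0$ otherwise. Let $\Lambda=\{x\ne x_0:a_x=1\}$.

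Each random model below will satisfy, with high probability and uniformly in $x$,

$$\rho_x=(1+o(1))\frac{a_x}{\sum_za_z}.\tag{5}$$

Its bias is then at most $\kappa$. By (4) and the law of large numbers, $\mu_m(\Lambda)=\frac r{1+r}+o(1)$ with high probability.

Suppose the model lies in the relevant class with high probability, and that an algorithm's output $Y$ satisfies

$$\Pr(Y\in\Lambda)\le\frac1{1+r}+o(1),\tag{6}$$

where the probability includes the choice of model. By averaging, on some model in the class its error is at least

$$\frac{r-1}{r+1}-o(1)=\tanh\left(\frac{m-\theta}4\log\kappa_0\right)-o(1).\tag{7}$$

**Proof of Proposition 2.** Take $m=1$ and $\theta=0$. Given the labels, join each pair $\{x,z\}$ independently with probability $a_xa_z/\kappa_0^2$, and let $p$ be simple random walk. Chernoff bounds give the following with high probability:

- Degrees are proportional to the labels up to factors $1+o(1)$, so (5) holds.
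- Any two states share $\Omega(n)$ neighbors, so the mixing time is bounded in terms of $\kappa$.
- Every state has a fraction $\frac1{1+r}+o(1)$ of its neighbors in $\Lambda$.

All weights within a DME batch are equal, so DME's kernel is $p$. Thus (6) holds after every step. Apply (7), letting $\kappa_0\uparrow\kappa$ slowly with $n$. ∎

### A.5 Proof of Theorem 4: Lower Bound

We may assume $\eta<m$. Fix $\eta<\theta<m$, put $T=\lfloor n^\eta\rfloor$, and take the labels of Section A.4. Independently for each unordered pair of distinct states, draw $g_{xz}=g_{zx}$ with density $C_ng^{\theta-2}$ on $[1,n]$, where $C_n\to1-\theta$. Define $p_{xx}=0$ and

$$S_x=\sum_{z\ne x}a_zg_{xz},\qquad p_{xz}=\frac{a_zg_{xz}}{S_x}.$$

This model is reversible, with $\rho_x\propto a_xS_x$. The plan is to raise the label of the algorithm's output while preserving everything the algorithm observed, and to compare likelihoods.

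**Step 1: typical models.** Let $\bar g=\mathbb Eg_{xz}\asymp n^\theta$ and $\zeta=(\eta+\theta)/2$. Call a pair *extreme* if $g_{xz}<2\kappa_0$ or $g_{xz}>n(1-n^{-\zeta})$.

Given the labels, $S_x/(\kappa_0n)$ is a sum of independent $[0,1]$ variables whose total mean has order $n^\theta$. So with high probability, uniformly in $x$,

$$S_x=(1+o(1))\,\bar g\sum_za_z\asymp n^{1+\theta}.$$

This gives (5). The number of $z$ with $g_{xz}>n(1-n^{-\zeta})$ is binomial with mean of order $n^{\theta-\zeta}$. With high probability it is $O(n^{\theta-\zeta})$ for every $x$. The pairs with $g_{xz}<2\kappa_0$ have total transition probability at most $2\kappa_0^2n/S_x$.

Hence, for a constant $C$, the model is with high probability *typical*, meaning that

$$p_{xz}\le\tau:=Cn^{-\theta}\ \text{ for all }x,z,\qquad\sum_{z:\,\{x,z\}\text{ extreme}}p_{xz}\le Cn^{-\zeta}\ \text{ for all }x.$$

To check mixing, let $G=(g_{xz})$ with zero diagonal. Apply (F3) to $G-\mathbb EG$, with $L=n$ and $\sigma^2=n^2\bar g\ge n\,\mathbb Eg_{xz}^2$. With high probability,

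$$\|G-\bar g\mathbf 1\mathbf 1^\top\|=O(n^{1+\theta/2}\log n).$$

The matrix $p$ is similar to $\Gamma G\Gamma$, where $\Gamma=\mathrm{diag}(\sqrt{a_x/S_x})$. By Weyl's inequality, all its eigenvalues but one have modulus $O(n^{-\theta/2}\log n)$. By (F2) and (5), its mixing time is at most $\lceil1/\eta\rceil+1$ for large $n$. The model therefore lies in $\mathcal C(n,\kappa)$ with high probability.

**Step 2: clean runs.** Fix an integer $J$ with $J(\theta-\eta)>1$. Call a run *clean* if

1. no extreme pair is drawn;
2. no state is drawn more than $J$ times;
3. no pair is drawn in both directions.

In a typical model, each query returns any specified state with conditional probability at most $\tau$. While condition 2 holds, a queried state has been drawn from at most $J$ parents. So for every algorithm, the run fails to be clean with probability at most

$$CTn^{-\zeta}+n(T\tau)^J+JT\tau=o(1).$$

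**Step 3: density of the observations.** Fix a sequence $\omega$ of at most $T$ parent–offspring pairs satisfying conditions 2 and 3, and a state $y$ drawn in it. Let $E$ be its set of distinct ordered pairs $e=(e^-,e^+)$, and put $v_e=p_{e^-e^+}$.

Given the model, the probability that the algorithm produces $\omega$ and outputs $y$ is a function $F_{\omega,y}(v)$ of $v=(v_e)_{e\in E}$ alone. Indeed, $v$ determines both the probability of each draw and every number the algorithm sees.

Condition on the labels and on the weights $g$ of all pairs not drawn in $\omega$. Set $c_e=a_{e^-}a_{e^+}g_e$. Let $u_x>0$ be the sum of $a_xa_zg_{xz}$ over undrawn pairs $\{x,z\}$. By condition 3, we have $a_xS_x=u_x+\sum_{f\in E:\,x\in f}c_f$. The relation between $c$ and $v$ is therefore

$$c_e=v_e\Big(u_{e^-}+\sum_{f\in E:\,e^-\in f}c_f\Big).\tag{8}$$

This is a linear system for $c$ with matrix $I-W(v)$, where $W_{ef}=v_e\mathbf 1\{e^-\in f\}$. On $U=\{v>0:\sum_ev_e<1\}$, the column sums of $W$ are below one. So (8) has a unique solution, which is positive and smooth in $v$. Differentiating gives

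$$(I-W)\,dc=\mathrm{diag}(c_e/v_e)\,dv .$$

By a change of variables, the conditional density of $v$ on $U$ is

$$\frac{C_n^{|E|}}{|\det(I-W(v))|\prod_ev_e}\ \cdot\ \prod_{e\in E}g_e^{\theta-1}\,\mathbf 1\{1\le g_e\le n\},\tag{9}$$

with the $g_e$ determined by (8). The first factor does not depend on the labels.

**Step 4: raising one label.** Suppose $a_y=1$, the model is typical and no pair in $E$ is extreme. Then $\sum_ev_e\le T\tau<1$. Change $a_y$ to $\kappa_0$, keeping $v$, the other labels and the undrawn weights fixed. Solve (8) again, and mark the new quantities with primes.

Put $\vartheta_x=a'_x/a_x$, $\ell_x=S'_x/S_x$ and $D=\max_x|\ell_x-1|$. Since $v$ is unchanged,

$$g'_e=g_e\,\ell_{e^-}/\vartheta_{e^+}\qquad(e\in E).\tag{10}$$

By the definition of $S_x$,

$$\ell_x-1=\sum_{z\ne x}p_{xz}\left(\vartheta_z\frac{g'_{xz}}{g_{xz}}-1\right),\qquad\vartheta_z\frac{g'_{xz}}{g_{xz}}=\begin{cases}\vartheta_z&\{x,z\}\text{ undrawn},\\ \ell_x&(x,z)\in E,\\ \ell_z\vartheta_z/\vartheta_x&(z,x)\in E.\end{cases}$$

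At most $T$ terms of this sum contain a factor $\ell$. At most $J$ contain a factor $\vartheta$ different from one: if $x\ne y$ only the term $z=y$ can, and if $x=y$ only the parents of $y$ can. Hence

$$D\le\kappa_0J\tau+\kappa_0T\tau D,\qquad\text{so}\qquad D=O(n^{-\theta}).$$

No pair in $E$ is extreme and $D=o(n^{-\zeta})$, so (10) shows that every $g'_e$ lies in $[1,n]$. Let $k\ge1$ be the number of pairs in $E$ ending at $y$. By (9) and (10), raising $a_y$ multiplies the density of $v$ by

$$\kappa_0^{k(1-\theta)}\prod_{e\in E}\ell_{e^-}^{-(1-\theta)}\ \ge\ \kappa_0^{1-\theta}e^{-TD}=(1-o(1))\,\kappa_0^{1-\theta}.\tag{11}$$

This bound is uniform over $\omega$, $y$ and the conditioned variables.

**Step 5: summing over runs.** Raising $a_y$ multiplies the prior probability of the labels by $(1-\alpha)/\alpha$. Multiply the density comparison (11) by $F_{\omega,y}(v)$. Integrate over $v$, the other labels and the undrawn weights, and then sum over $(\omega,y)$. Every output other than $x_0$ has been drawn, so (4) gives

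$$\Pr(a_Y=\kappa_0)\ge(r-o(1))\,\Pr(Y\in\Lambda,\ \text{typical model},\ \text{clean run}).$$

By Steps 1 and 2, it follows that $1-\Pr(Y\in\Lambda)\ge r\Pr(Y\in\Lambda)-o(1)$. This is (6), uniformly over algorithms. Apply (7), and let $\theta\downarrow\eta$ and $\kappa_0\uparrow\kappa$. ∎

### A.6 Proof of Theorem 5

For the upper bound, follow the model for $\lceil\log n\rceil^2$ steps and apply (F2) and (1). For the lower bounds, use Section A.4 with $\theta=0$, and put $\nu_x=a_x/\sum_za_z$.

**Without probabilities.** Let $p_{xz}=\nu_z$, which is reversible and mixes in one step. Consider any algorithm using $T'=o(n)$ samples. Raising the label of a drawn state from $1$ to $\kappa_0$ multiplies the likelihood of the run by at least

$$\kappa_0(1+\kappa_0/n)^{-T'}=(1-o(1))\,\kappa_0 .$$

Summing over runs as in Step 5 gives (6).

**Without reversibility.** Let $s=\lceil n^{(1-\eta)/2}\rceil$. Give each state $x$ a list $Y_{x1},\dots,Y_{xs}$ of independent draws from $\nu$, and let $p(\cdot|x)$ be the empirical distribution of this list. By generating lists only when needed, $n^\eta$ forward queries can be simulated with $sn^\eta=o(n)$ samples from $\nu$ and no probabilities. The previous case therefore gives (6).

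It remains to check (5) and mixing. The quantity $(\nu p)_z$ is a sum of independent terms in $[0,\kappa_0/(ns)]$, with total mean $\nu_z\ge1/(\kappa_0n)$. So with high probability $(\nu p)_z=(1+o(1))\nu_z$ uniformly in $z$.

Next write

$$p-\mathbf 1\nu^\top=\sum_{x,j}s^{-1}\mathbf e_x(\mathbf e_{Y_{xj}}-\nu)^\top,$$

where the $\mathbf e_x$ are the standard basis vectors. Fact (F3) applies with $L=2/s$ and $\sigma^2=\kappa_0/s$, so with high probability this matrix has norm $O(\sqrt{(\log n)/s})$. Thus $p$ contracts row vectors with zero sum by a fixed negative power of $n$ in Euclidean norm.

It follows that $p$ has a unique stationary distribution $\rho$. For a constant $j$, every initial distribution is within Euclidean distance $n^{-2}$ of $\rho$ after $j$ steps, so the mixing time is bounded. Moreover,

$$\rho_z=(\nu p^j)_z+O(n^{-2})=(1+o(1))\nu_z .$$

This gives (5) and, since $\rho$ is unique and positive, irreducibility.

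In both cases, apply (7) and let $\kappa_0\uparrow\kappa$. ∎
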